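# A Short Proof of Mixing Time Bounds for a Markov Chain on Cladograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aldous's chain on $n$-leaf cladograms moves a uniformly chosen leaf to a uniformly chosen edge. We show that for $n\ge 6$ its relaxation time is at least $n(2n-5)/42$ and its mixing time is at most $n(2n-5)$. This reproves Aldous's lower bound of order $n^2$ and upper bound of order $n^3$, together with the improvement of the latter to order $n^2$ by Féray and Teyssier. Both inequalities come from a single count of edges.

*AMS subject classification:* 05C05, 60C05, 60J10.

*Key words and phrases.* Cladogram, duality, Markov chain, mixing time, relaxation time.

## 1 Introduction

A *cladogram* on a finite set $A$, with $|A|\ge3$, is an unrooted tree whose leaves are labeled bijectively by $A$ and whose other vertices, the *branchpoints*, are unlabeled and have degree 3. Biologists use such trees to record how species are related, and often explore the set of them by Markov chain Monte Carlo. As a test case for these algorithms, Aldous [1] studied the chain that relocates one leaf at each step. He proved that its relaxation and mixing times lie between order $n^2$ and order $n^3$, and conjectured that both are of order $n^2$. His lower bound uses the continuum random tree, and his upper bound uses a coupling and estimates for a birth-and-death chain.

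Schweinsberg [9] proved the conjecture for the relaxation time, by distinguished paths. Féray and Teyssier [4] recently proved it for the mixing time. They extend the chain to colored cladograms, couple two copies so that the colored parts agree, and show that the sum of the squared sizes of the colors has positive drift. For the lower bound they cite [1]. In this note we obtain both bounds from one identity, with no coupling and no limit theorem.

### 1.1 Model and results

If $\mathbf t$ is a cladogram and $A$ is a set of at least three of its labels, the *restriction* of $\mathbf t$ to $A$ is the subtree spanned by $A$, with its vertices of degree 2 suppressed. Write $\mathbf t-i$ for the restriction to all labels other than $i$. Conversely, to *attach* a new leaf $i$ to an edge, subdivide that edge and join $i$ to the new vertex. A cladogram $\mathbf w$ with $k$ leaves has $2k-3$ edges, and attaching $i$ to each edge in turn produces every $\mathbf t$ with $\mathbf t-i=\mathbf w$ exactly once.

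Fix $n\ge6$, and let $\mathbf T_n$ be the set of cladograms on $[n]=\{1,\dots,n\}$. A step of the chain from $\mathbf t$ chooses $i$ uniformly from $[n]$ and attaches it to a uniformly chosen edge of $\mathbf t-i$. With $M=n(2n-5)$, the transition matrix is

$$P(\mathbf t,\mathbf t')=\frac1M\,\#\{i:\ \mathbf t-i=\mathbf t'-i\}. \tag{1}$$

(This is the chain described in words in [1]. Different moves can give the same tree, so the matrix displayed there must be read with multiplicities.) Since $P$ is symmetric, the uniform distribution $\pi$ on $\mathbf T_n$ is stationary. The *mixing time* and *relaxation time* are

$$\tau_n=\min\Big\{s:\ \max_{\mathbf t}\max_{B\subset \mathbf T_n}|P^s(\mathbf t,B)-\pi(B)|\le \tfrac14\Big\},\qquad \tau_n^{\rm rel}=\frac1{1-\lambda_2},$$

where $\lambda_2$ is the second largest eigenvalue of $P$.

**Theorem 1** *For every $n\ge6$,*

*(a) $\tau_n^{\rm rel}\ge n(2n-5)/42$;*

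*(b) $\tau_n\le n(2n-5)$.*

In particular $\tau_n^{\rm rel}\ge n^2/42$ and $\tau_n\le 2n^2$, which implies Theorem 1 of [1]. The general inequality $(\tau_n^{\rm rel}-1)\log 2\le\tau_n$ ([7], Theorem 12.5) then shows that both times are of order $n^2$, as proved in [9] and [4].

The proof has three steps.

- Start the chain uniformly among the trees containing a given subtree. One step later its distribution is a mixture of distributions of the same kind, in which the subtree may have had one leaf renamed or deleted (section 2).
- A subtree with six leaves yields an eigenvector (section 3).
- Once the subtree has only three leaves, the distribution is uniform (section 4).

The method of section 4 is the strong stationary duality of Diaconis and Fill [2]. Following the subtrees spanned by a few leaves is also an established idea. Löhr, Mytnik and Winter [8] use it to obtain a duality for the diffusion limit of the chain. Forman, Pal, Rizzolo and Winkel [5] use it, along with label swaps, to construct Markovian projections of a modified chain.

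For *unlabeled* trees, the spectrum can be found by the commutation relations of Fulman [6] and the pattern densities of Féray and Rivera-Lopez [3]. The eigenvector in section 3 belongs to that theory, although we derive it directly. Féray and Teyssier ([4], section 1.4) suggest bounding the mixing time by this route, and report that they could not pass from unlabeled to labeled trees. What we add is Lemma 3, an exact identity that keeps the labels.

## 2 A dual chain

A *pattern* of *size* $k\geq 3$ is a cladogram $\mathbf u$ on a $k$-element set $A\subset[n]$. A tree *contains* $\mathbf u$ if its restriction to $A$ is $\mathbf u$. Let $I_{\mathbf u}$ be the indicator function of the trees in $\mathbf T_n$ containing $\mathbf u$. Attaching the missing labels in increasing order shows that the number of these trees is $N_k=\prod_{l=k}^{n-1}(2l-3)$. So the uniform distribution on them is

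$$\mu_{\mathbf u}=I_{\mathbf u}/N_k,\qquad\text{and}\qquad N_{k-1}=(2k-5)N_k\quad(4\le k\le n). \tag{2}$$

If $k=n$ then $\mu_{\mathbf u}$ is the point mass at $\mathbf u$. If $k=3$ then $\mu_{\mathbf u}=\pi$, because there is only one cladogram on three given labels.

For $i\in A$ and $j\in[n]\setminus A$, let $\mathbf u^{ij}$ be $\mathbf u$ with leaf $i$ renamed $j$.

**Lemma 2** *Let $\mathbf u$ be a pattern on $A$ with $|A|\ge4$, let $i\in A$, and let $\mathbf t\in\mathbf T_n$. The number of edges of $\mathbf t-i$ at which attaching $i$ gives a tree containing $\mathbf u$ is*

$$I_{\mathbf u-i}(\mathbf t)+2\sum_{j\in[n]\setminus A}I_{\mathbf u^{ij}}(\mathbf t). \tag{3}$$

*Proof.* Both $\mathbf u$ and $\mathbf u^{ij}$ contain $\mathbf u-i$. So if $\mathbf t$ does not contain $\mathbf u-i$, then no edge qualifies and (3) is zero.

Otherwise each edge of $\mathbf u-i$ corresponds to a path in $\mathbf t-i$. The rest of $\mathbf t-i$ consists of branches hanging from the interior vertices of these paths. Take the path corresponding to the edge of $\mathbf u-i$ at which $i$ is attached in $\mathbf u$. Let $W$ be this path together with the branches hanging from its interior, and let $m$ be the number of labeled leaves in those branches. See figure 1.

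```
   a                              c
    \                            /
     o ====== o ====== o ====== o
    /         ||       ||        \
   b          j1       o          d
                     //  \\
                    j2    j3
```

*Figure 1.* A tree $\mathbf t-i$. Here $\mathbf u-i$ has leaves $a,b,c,d$, and $\mathbf u$ has $i$ on the middle edge. The edges of $W$ are doubled, and $m=3$.

Attaching $i$ to an edge gives a tree containing $\mathbf u$ exactly when that edge is in $W$. In the same way, $\mathbf t$ contains $\mathbf u^{ij}$ exactly when $j$ is one of the $m$ leaves, so (3) equals $1+2m$. Finally, $W$ is a tree with all degrees 1 or 3. Counting the two ends of the path, it has $m+2$ leaves, and hence $2m+1$ edges. $\square$

Now define a chain $(U_s,\ s=0,1,2,\dots)$ on patterns. Patterns of size 3 are absorbing. From a pattern on $A$ of size $k\ge4$:

> choose $i$ uniformly from $[n]$, and do nothing if $i\notin A$. If $i\in A$, delete leaf $i$ with probability $\frac{2k-5}{2n-5}$, or rename it $j$ with probability $\frac2{2n-5}$ for each $j\in[n]\setminus A$.

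These probabilities sum to 1, since $(2k-5)+2(n-k)=2n-5$. The size drops by one with probability

$$q_k=\frac{k(2k-5)}{M}, \tag{4}$$

and otherwise the pattern is unchanged apart from its labels.

**Lemma 3** *For every pattern $\mathbf u$ and every $s\ge0$,*

$$\mu_{\mathbf u}P^s=E(\mu_{U_s}\mid U_0=\mathbf u).$$

*Proof.* By induction it suffices to take $s=1$. For size 3 the assertion is $\pi P=\pi$. For size $k\ge4$, (1) gives

$$(\mu_{\mathbf u}P)(\mathbf t)=\frac1n\sum_{i=1}^n\frac{\#\{\mathbf t':\ \mathbf t'-i=\mathbf t-i,\ \mathbf t'\text{ contains }\mathbf u\}}{(2n-5)N_k}.$$

If $i\notin A$, the position of $i$ does not affect whether a tree contains $\mathbf u$, so the $i$th summand is $\mu_{\mathbf u}(\mathbf t)$. If $i\in A$, Lemma 2 and (2) show that it is

$$\frac{2k-5}{2n-5}\,\mu_{\mathbf u-i}(\mathbf t)+\frac{2}{2n-5}\sum_{j\in[n]\setminus A}\mu_{\mathbf u^{ij}}(\mathbf t).$$

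In both cases this is the mean of $\mu_{U_1}(\mathbf t)$ given that $i$ is chosen. $\square$

## 3 The lower bound

A *snowflake* is a pattern of size 6 with a branchpoint whose three branches have two leaves each. Permutations of $[n]$ act transitively on snowflakes. They also act transitively on patterns of size 5, since there is only one unlabeled shape with five leaves.

Let $U_0$ be a uniform random snowflake, and put $\nu=E\mu_{U_0}$. The law of $U_1$ is invariant under permutations of $[n]$. So $U_1$ is a uniform snowflake with probability $1-q_6$, and a uniform pattern of size 5 with probability $q_6$. Every tree in $\mathbf T_n$ contains exactly $\binom n5$ patterns of size 5, so the average of $\mu_{\mathbf u}$ over these patterns is constant, and therefore equals $\pi$. Lemma 3 now gives $\nu P=(1-q_6)\nu+q_6\pi$, that is,

$$(\nu-\pi)P=(1-q_6)(\nu-\pi).$$

Also $\nu\ne\pi$. Indeed a caterpillar, in which every branchpoint is adjacent to a leaf, contains no snowflake and so has $\nu$-probability zero. Thus $1-q_6$ is an eigenvalue of $P$ smaller than 1, and

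$$\tau_n^{\rm rel}\ge 1/q_6=M/42.$$

This proves Theorem 1(a).

## 4 The upper bound

Fix $\mathbf t\in\mathbf T_n$ and take $U_0=\mathbf t$, a pattern of size $n$. Let $\zeta$ be the first time at which $U_s$ has size 3. On the event $\{\zeta\le s\}$ we have $\mu_{U_s}=\pi$, so Lemma 3 gives

$$P^s(\mathbf t,\mathbf t')\ \ge\ \Pr(\zeta\le s)\,\pi(\mathbf t')\qquad\text{for all }\mathbf t'\in\mathbf T_n. \tag{5}$$

Summing (5) over a set $B$, and over its complement, gives $|P^s(\mathbf t,B)-\pi(B)|\le\Pr(\zeta>s)$.

By (4), the time spent at size $k$ is geometric with mean $1/q_k$. Since $k(2k-5)\ge2(k-1)(k-2)$ for $k\ge4$,

$$E\zeta=\sum_{k=4}^n\frac{M}{k(2k-5)}\ \le\ \frac M2\sum_{k=4}^\infty\frac1{(k-1)(k-2)}=\frac M4.$$

Markov's inequality gives $\Pr(\zeta>M)\le1/4$. Hence $\tau_n\le M$, which is Theorem 1(b).

## 5 Remarks

1. Aldous ([1], section 4) compared the chain with the voter model and looked for an analog of its duality with Kingman's coalescent. The obstacle was that edges merge, so an edge has no unique ancestor. The chain $(U_s)$ supplies such an analog by following leaves instead of edges. For large $k$ its size drops with probability about $k^2/n^2$, which is the quadratic rate of the coalescent.

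2. Inequality (5) is a pointwise bound. It shows directly that the separation distance $\max_{\mathbf t,\mathbf t'}\big(1-P^s(\mathbf t,\mathbf t')/\pi(\mathbf t')\big)$ is at most $\Pr(\zeta>s)$, the tail of a sum of independent geometric variables with parameters $q_4,\dots,q_n$.

3. The constant 42 can be checked by hand when $n=7$. There are two unlabeled shapes. A step leaves the caterpillar shape with probability $2/9$, and leaves the other shape with probability $4/9$. The resulting eigenvalue is $1-\frac29-\frac49=\frac13=1-\frac{42}{63}$.

## References

[1] D.J. Aldous. Mixing time for a Markov chain on cladograms. *Combin. Probab. Comput.*, 9:191–204, 2000.

[2] P. Diaconis and J.A. Fill. Strong stationary times via a new form of duality. *Ann. Probab.*, 18:1483–1522, 1990.

[3] V. Féray and K. Rivera-Lopez. Up-down chains and scaling limits: application to permuton- and graphon-valued diffusions. arXiv:2512.20338, 2025.

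[4] V. Féray and L. Teyssier. The Aldous chain on cladograms mixes in order $n^2$ steps. arXiv:2609.16955, 2026.

[5] N. Forman, S. Pal, D. Rizzolo, and M. Winkel. Projections of the Aldous chain on binary trees: intertwining and consistency. arXiv:1802.00862, 2018.

[6] J. Fulman. Commutation relations and Markov chains. *Probab. Theory Related Fields*, 144:99–136, 2009.

[7] D.A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, Providence RI, 2017.

[8] W. Löhr, L. Mytnik, and A. Winter. The Aldous chain on cladograms in the diffusion limit. *Ann. Probab.*, 48:2565–2590, 2020.

[9] J. Schweinsberg. An $O(n^2)$ bound for the relaxation time of a Markov chain on cladograms. *Random Structures Algorithms*, 20:59–70, 2002.
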